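# A Characterization of the Families in Which the Sample Distribution Function Is Asymptotically Minimax

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathscr C$ be any family of continuous distributions on the line. One condition on $\mathscr C$ is shown to be both necessary and sufficient for the sample distribution function to be asymptotically minimax in $\mathscr C$. The condition is the same for every loss in a class of subconvex losses that includes the usual functions of the Kolmogorov and Cramér–von Mises distances. Optimality for one such loss therefore implies optimality for all. Minimax risk is taken in LeCam's sense; for dominated families, ordinary estimators may be used instead. For convex families the condition reduces to one on tangent spaces. Examples show that in general mixtures of product measures are needed.

## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz [10] showed that the sample distribution function (df) is asymptotically minimax in the family of all continuous distributions. Kiefer and Wolfowitz [13] did the same for the concave ones. Millar [17] then asked for which families $\mathscr C$ the sample df is asymptotically minimax (am $\mathscr C$). His main theorem, Proposition 5.1 of [17], gives a sufficient condition: $\mathscr C$ should contain a *radial cluster point*, a distribution that can be perturbed within $\mathscr C$ in a dense set of directions.

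The related theory of information bounds [14, 1] also works at one fixed distribution. It allows differentiable paths in place of rays, and convex cones of directions in place of linear spaces [19, Chap. 25]. Chen and Santos [8] showed that, in regular models, a deficient tangent space at a given distribution is equivalent to the existence of locally more efficient estimators. This settles the local question. Millar's question concerns the maximum risk over all of $\mathscr C$, and it has a different answer: the sample df can be am $\mathscr C$ although every tangent space is deficient.

This paper answers Millar's question for arbitrary $\mathscr C$, with the "standard" losses and the minimax risk defined in Sect. 2. Roughly, the radial cluster point must be relaxed in two ways. The center may move with the sample size. Also, a perturbation of the center need not belong to $\mathscr C$; it need only be imitated by a mixture of members of $\mathscr C$ that are close to it in Kolmogorov distance. The quality of the imitation is measured by one Hellinger affinity for each direction.

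Theorem 5.1 says that this *mixed cluster property* makes the sample df am $\mathscr C$ for every standard loss. Conversely, the property holds as soon as the sample df is am $\mathscr C$ for one standard loss. For instance, if the Kolmogorov band of a single half-width $cn^{-1/2}$ has asymptotically the best guaranteed coverage in $\mathscr C$, then so do the bands for all other $c$, and the sample df is am $\mathscr C$ for Cramér–von Mises loss as well.

For convex $\mathscr C$ the mixtures can be eliminated (Proposition 5.2). Sect. 6 shows that a known mean leaves the sample df asymptotically minimax, while a known median does not. It also gives a Hölder family with $\int f^2$ known in which the sample df is asymptotically minimax exactly when the exponent is less than $1/4$. Necessity, the harder half of the theorem, is proved in Sect. 7.

*Acknowledgements.* The sufficiency argument follows Millar's plan of passing to a Gaussian shift. Lower bounds from mixtures of product measures go back to LeCam [15], and the threshold $1/4$ for estimating $\int f^2$ comes from [3, 4]. Moving centers are familiar in invariant problems with a restricted parameter [16]. The reduction of a general loss to a quadratic form is in the spirit of Brown [6]. Proposition 7.2 uses the method of the constant regression characterizations of the normal law [12]. The duality in Proposition 5.2 is that of Polyanskiy and Wu [18], who, following Donoho and Liu [9], determine minimax risks of linear functionals over convex families up to constant factors.

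## 2. Decision Theoretic Preliminaries

The decision space is the set $\mathscr D$ of continuous df's, with the supremum metric. Fix a nonempty $\mathscr C\subset\mathscr D$. A *prior* always means a probability on $\mathscr C$ with finite support. The law of $n$ independent observations from $F$ is written $F^n$.

Let $H=\{h\in L^2(0,1):\int h=0\}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $H_1=H\cap C^1[0,1]$. Write $\|\cdot\|$ for the supremum norm, including that of $L^\infty=L^\infty(0,1)$. Let $B\subset L^\infty$ consist of the continuous functions on $[0,1]$ vanishing at $0$ and $1$. Put

$$\tau h(u)=\int_0^u h\quad(h\in H),\qquad L_hx=-\int_0^1h'x\quad(h\in H_1,\ x\in L^\infty).$$

Then $L_h\tau v=\langle h,v\rangle$. Throughout, $W$ and $W'$ are independent Brownian bridges.

The normalized error of a decision $y$, when $F$ is true, is

$$e_n(y,F)(u)=n^{1/2}\{y(F^{-1}(u))-u\},\qquad 0<u<1, \tag{2.1}$$

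and the loss is $l(e_n(y,F))$. Call $l:L^\infty\to[0,\infty)$ a *standard loss* if, with $l^*=\sup l\le\infty$:

(2.2a) each set $\{l\le a\}$, $a\ge0$, is an intersection of slabs $\{x:|L_hx|\le1\}$, $h\in H_1$;

(2.2b) $l(x)\le ce^{c\|x\|}$ for some $c$, and $l$ is continuous at $W$ with probability one;

(2.2c) $l(x)\to l^*$ as $\int|x|\to\infty$, and $El(W)<l^*$.

Condition (2.2a) is subconvexity, with closedness taken in the topology generated by the $L_h$. The main examples are

$$l(x)=g(\|x\|_p),\qquad 1\le p\le\infty,$$

where $g$ is nondecreasing, left continuous, of at most exponential growth, not constant on $(0,\infty)$, and $g(0)=0$. Here (2.2a) holds by duality, since every continuous function is some $h'$. The remaining conditions hold because the law of $\|W\|_p$ is continuous and charges every neighborhood of $0$. The cases $p=\infty$ and $p=2$ give the Kolmogorov and Cramér–von Mises losses, the two kinds named in [17, Sect. 5].

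Let $\hat F_n$ be the df that is linear between the points $(X_{(1)}-1,0)$ and $(X_{(i)},i/n)$, $1\le i\le n$. Set $Z_n=e_n(\hat F_n,F)$. Up to a uniform error $2n^{-1/2}$, $Z_n$ is the polygonal empirical process of the uniform variables $F(X_i)$. Hence $Z_n\to W$ in law under any sequence of priors. By the exponential inequality of [10], $Ee^{c\|Z_n\|}$ is bounded for each $c$. Consequently

$$\sup_{F\in\mathscr C}E_F\,l(Z_n)\to El(W).$$

In each argument below the random elements lie in a separable subspace of $L^\infty$, so there is no measurability difficulty.

Define

$$R_n=\sup_\pi\inf_b\sum_F\pi(F)\iint l(e_n(y,F))\,b(x,dy)\,F^n(dx), \tag{2.3}$$

where $\pi$ ranges over priors and $b$ over Markov kernels. Say that $\hat F_n$ is *am $\mathscr C$ for $l$* if $R_n\to El(W)$. Remark 2 of Sect. 5 shows that this agrees with the definition by $\inf_b\sup_F$ over LeCam's generalized procedures, which is the one used in [17]. For dominated $\mathscr C$ it also agrees with the definition by $\inf_b\sup_F$ over Markov kernels.

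The following facts about changes of center are proved in the appendix. The modulus of continuity of $b$ is denoted $\omega_b$.

**Lemma 2.1.** *Let $y,F,G\in\mathscr D$, $b,b'\in B$ and $h\in H_1$.*

(a) $\|e_n(y,F)-b\|=\sup_t|n^{1/2}(y(t)-F(t))-b(F(t))|$.

(b) *If $\|e_n(y,F)-b\|\le\delta$ and $\|e_n(G,F)-b'\|\le\delta$, then*

$$\|e_n(y,G)-(b-b')\|\le2\delta+\omega_{b-b'}\big(n^{-1/2}(\|b'\|+\delta)\big).$$

(c) $L_he_n(y,F)=n^{1/2}\int h(F)\,dy$.

Suppose $e_n(y_n,F)$ and $e_n(G_n,F)$ converge in law to $B$-valued limits. Compact subsets of $B$ are equicontinuous, so (b) gives

$$e_n(y_n,G_n)=e_n(y_n,F)-e_n(G_n,F)+o_P(1). \tag{2.4}$$

## 3. Gaussian Experiments

The variable $L_hW$ is normal with mean $0$ and variance $|h|^2$, and extends by isometry to all $h\in H$. By the Cameron–Martin formula, the law of $W+\tau h$ has density

$$\xi_h=\exp\{L_hW-\tfrac12|h|^2\} \tag{3.1}$$

with respect to that of $W$. The affinity $\alpha(P,Q)=\int\sqrt{dP\,dQ}$ between these two laws is $\exp(-|h|^2/8)$. See [5] for the facts on Gaussian measures used in this paper.

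Fix $h_1,\dots,h_k\in H_1$ and put $\kappa h=(\langle h_i,h\rangle)_{i\le k}$. Let $\lambda\ge0$ be a bounded Lipschitz function on $R^k$ whose sets $\{\lambda\le a\}$ are convex and symmetric. For a finitely supported probability $\nu$ on the span of the $h_i$, the Bayes risk for estimating $\kappa h$ from $W+\tau h$ is

$$\rho(\nu,\lambda)=E\inf_{t\in R^k}\sum_h\nu(h)\lambda(t-\kappa h)\,\xi_h .$$

**Proposition 3.1.** $\sup_\nu\rho(\nu,\lambda)=E\lambda(L_{h_1}W,\dots,L_{h_k}W)$.

This is the classical minimax value of a finite dimensional normal shift. It follows from Anderson's lemma with increasingly diffuse normal priors; see [17, Sect. 8].

For necessity we need to know how a smoothed loss responds to a small shift. For $0<r<1$ define

$$\Lambda_r(x)=El\big(rx+(1-r^2)^{1/2}W'\big),\qquad x\in B.$$

**Proposition 3.2.** *Let $l$ be a standard loss. There is a bounded, self-adjoint, one-to-one operator $A$ on $H$ with the following property. For each $v\in H$ there is $c(v)<\infty$ such that*

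$$E\,\big|\Lambda_r(W+r\tau v)-\Lambda_r(W)-r^3L_{Av}W\big|\le c(v)\,r^4,\qquad 0<r<1. \tag{3.2}$$

The proof is in the appendix.

## 4. Mixture Experiments Indexed by a Hilbert Space

Say that $\mathscr C$ has the *mixed cluster property* if the following holds. For every finite $S\subset H_1$ containing $0$, every $\varepsilon>0$ and all sufficiently large $n$, there are $G\in\mathscr D$ and priors $\pi_h$, $h\in S$, such that:

(4.1a) $\|e_n(F,G)-\tau h\|\le\varepsilon$ for every $F$ in the support of $\pi_h$;

(4.1b) the mixtures $M_h=\sum_F\pi_h(F)F^n$ satisfy $\alpha(M_0,M_h)\ge\exp(-|h|^2/8)-\varepsilon$.

Both $G$ and the priors may depend on $n$. By Lemma 2.1(a), condition (4.1a) says that $F$ is within Kolmogorov distance $\varepsilon n^{-1/2}$ of the measure $(1+n^{-1/2}h\circ G)\,dG$.

The definition does not assume asymptotic normality. The next proof shows that the affinities force it.

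**Proposition 4.1.** *Let $\kappa,\lambda,\nu$ be as in Sect. 3, and let $S$ consist of $0$ and the support of $\nu$. Suppose $G_n$ and $\pi_{n,h}$, with mixtures $M_{n,h}$, satisfy (4.1) with $\varepsilon=\varepsilon_n\to0$. Then*

$$\liminf_n\ \inf_T\sum_h\nu(h)\int\lambda(T-\kappa h)\,dM_{n,h}\ge\rho(\nu,\lambda), \tag{4.2}$$

*where $T$ ranges over the $R^k$-valued statistics, randomized or not.*

*Proof.* By Lemma 2.1(b), $e_n(G_n,F)\to-\tau h$ uniformly on the support of $\pi_{n,h}$. By (2.4), the statistic $Y_n=e_n(\hat F_n,G_n)$ therefore converges in law to $W+\tau h$ under $M_{n,h}$.

Fix $h\in S$. Let $p_n,q_n$ be densities of $M_{n,0},M_{n,h}$ with respect to their sum. Let $\Gamma_n$ be $\exp\{L_hY_n-\frac12|h|^2\}$ truncated to $[1/c_n,c_n]$. If $c_n\to\infty$ slowly enough, both $\int\Gamma_n^{1/2}p_n$ and $\int\Gamma_n^{-1/2}q_n$ tend to $\exp(-|h|^2/8)$. Hence, by (4.1b),

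$$\int\big(\Gamma_n^{1/4}p_n^{1/2}-\Gamma_n^{-1/4}q_n^{1/2}\big)^2=\int\Gamma_n^{1/2}p_n+\int\Gamma_n^{-1/2}q_n-2\alpha(M_{n,0},M_{n,h})\to0 .$$

Since $\log\Gamma_n$ is tight under $M_{n,0}$, it follows that $q_n/p_n-\Gamma_n\to0$ in $M_{n,0}$-probability. Thus the ratios $\xi_{n,h}=q_n/p_n$, $h\in S$, converge jointly in law under $M_{n,0}$ to the $\xi_h$ of (3.1).

The sum in (4.2) is at least

$$\int\inf_t\sum_h\nu(h)\lambda(t-\kappa h)\,\xi_{n,h}\,dM_{n,0}.$$

The integrand is a nonnegative continuous function of $(\xi_{n,h})_{h\in S}$, and (4.2) follows. QED

The simplest way to obtain the property is with point masses.

**Lemma 4.2.** *Suppose that for each finite $S\subset H_1$ and $\delta>0$ there are $G\in\mathscr C$ and functions $s_h$, $h\in S$, such that $s_h$ is within $\delta$ of $h\circ G$ in $L^2(G)$ and $(1+n^{-1/2}s_h)\,dG\in\mathscr C$ for all large $n$. Then $\mathscr C$ has the mixed cluster property.*

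*Proof.* Take $s_0=0$, and let $\pi_h$ be the unit mass at $(1+n^{-1/2}s_h)\,dG$. By Schwarz's inequality the norm in (4.1a) is at most $\delta$. By dominated convergence,

$$\alpha(M_0,M_h)=\Big(1-\tfrac12\int\big((1+n^{-1/2}s_h)^{1/2}-1\big)^2dG\Big)^n\to\exp\Big(-\tfrac18\int s_h^2\,dG\Big).$$

Now take $\delta$ small. QED

## 5. Necessary and Sufficient Conditions that the Sample Distribution be Asymptotically Minimax

In (iv) and (v) below, $F$ is drawn from $\mu_n$, and then $X=(X_1,\dots,X_n)$ is drawn from $F^n$.

**Theorem 5.1.** *For any nonempty family $\mathscr C$ of continuous df's, the following are equivalent.*

(i) *$\hat F_n$ is am $\mathscr C$ for some standard loss.*

(ii) *$\hat F_n$ is am $\mathscr C$ for every standard loss.*

(iii) *$\mathscr C$ has the mixed cluster property.*

(iv) *There are priors $\mu_n$ such that $E|E(L_hZ_n\mid X)|\to0$ for every $h\in H_1$.*

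(v) *There are priors $\mu_n$ such that $E(f(Z_n)\mid X)\to Ef(W)$ in probability for every bounded continuous $f$ on $L^\infty$.*

*Remark 1.* A radial cluster point $F_0$ satisfies Lemma 4.2 with $G=F_0$ for all $S$ and $\delta$. So, for standard losses, Millar's theorem and its applications to monotone densities and failure rates are contained in (iii) ⇒ (ii).

*Remark 2.* The theorem also holds with $\inf_b\sup_F$ over generalized procedures in place of $R_n$. By the minimax theorem [17, (8.1)], that quantity is at most $R_n$, so necessity persists. Sufficiency persists because the proof below uses only finite priors and bounded continuous minorants of the loss, and kernels are dense among generalized procedures.

The $\inf_b\sup_F$ over Markov kernels is at least $R_n$, so sufficiency holds for it too. Necessity holds for it when $\mathscr C$ is dominated; see the remark after Proposition 7.1. No claim of necessity is made for this last version when $\mathscr C$ is undominated.

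*Remark 3.* Condition (v) is a Bernstein–von Mises property of the kind proved for particular priors in [7]. Condition (iv) only asks that the posterior be centered at $\hat F_n$. A closely related quantity is studied for fixed priors in [2].

*Proof of sufficiency.* The implication (ii) ⇒ (i) is trivial, and (i) ⇒ (iv) ⇒ (v) ⇒ (iii) is proved in Sect. 7. Here we assume (iii) and prove (ii). It suffices to show $\liminf R_n\ge El(W)$.

For each rational $a>0$, condition (2.2a) covers $B\cap\{l>a\}$ by nonempty open sets $\{|L_hx|>1\}$ on which $l>a$. Since $B$ is separable, countably many suffice. Enumerate the resulting pairs as $(a_i,h_i)$, and note that $a_i<l^*$. Put

$$\lambda(t)=\max_{i\le k}a_i\min\{1,k(|t_i|-1)^+\},\qquad l_k(x)=\lambda(L_{h_1}x,\dots,L_{h_k}x).$$

Then $l_k\le l$ everywhere, and $l_k\uparrow l$ on $B$.

Fix $k$ and $\nu$, and take $G_n,\pi_{n,h}$ as in Proposition 4.1. Below, $F$ ranges over the support of $\pi_{n,h}$. With $\delta_n=n^{-1/8}$, define a continuous map $y\mapsto y^*$ of $\mathscr D$ into itself by

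$$y^*=G_n+\min\{1,\delta_n/\|y-G_n\|\}\,(y-G_n).$$

If $y^*\ne y$ and $n$ is large, then $\|y-F\|>\delta_n/2$. Monotonicity of $y$ then gives $\int|e_n(y,F)|\ge n^{1/2}\delta_n^2/8\to\infty$. By (2.2c) the loss eventually exceeds $\max_{i\le k}a_i$ for all such $y$. Hence, for large $n$ and every $y\in\mathscr D$,

$$l(e_n(y,F))\ge l_k(e_n(y^*,F)). \tag{5.1}$$

By Lemma 2.1(c), (4.1a) and the mean value theorem,

$$L_{h_i}e_n(y^*,F)-L_{h_i}e_n(y^*,G_n)=n^{1/2}\int\{h_i(F)-h_i(G_n)\}\,dy^*=\int\varphi(G_n)\,dy^*+o(1),$$

where $\varphi=h_i'\cdot\tau h$. Integration by parts shows that $|\int\psi(G_n)\,dy^*-\int_0^1\psi|\le\delta_n\int|\psi'|$ for $\psi\in C^1[0,1]$. Approximate $\varphi$ uniformly by such $\psi$, and note that $\int\varphi=-\langle h_i,h\rangle$. This gives, uniformly in $y$ and $F$,

$$l_k(e_n(y^*,F))=\lambda(T-\kappa h)+o(1),\qquad T=(L_{h_i}e_n(y^*,G_n))_{i\le k}. \tag{5.2}$$

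Use the prior $\sum_h\nu(h)\pi_{n,h}$ in (2.3). Then (5.1), (5.2) and (4.2) give $\liminf R_n\ge\rho(\nu,\lambda)$. By Proposition 3.1, $\liminf R_n\ge El_k(W)$. Let $k\to\infty$. QED

For convex families the criterion involves neither mixtures nor $n$. For $F\in\mathscr C$, let the *tangent space* $T(F)$ be the closed linear span in $L^2(F)$ of the functions $dF'/dF-1$. Here $F'$ ranges over the members of $\mathscr C$ having a bounded density with respect to $F$.

**Proposition 5.2.** *Let $\mathscr C$ be convex and $l$ standard. Then $\hat F_n$ is am $\mathscr C$ for $l$ if and only if, for every finite $S\subset H$,*

$$\inf_{F\in\mathscr C}\ \max_{h\in S}\ \operatorname{dist}_{L^2(F)}\big(h\circ F,\,T(F)\big)=0. \tag{5.3}$$

*Proof.* Assume (5.3), and fix a finite $S\subset H_1$ and $\delta>0$. Choose $F,F_1,\dots,F_m\in\mathscr C$, with $dF_i/dF$ bounded, so that each $h\circ F$ is within $\delta/2$ of a function $\sigma_h=\sum_ic_{h,i}(dF_i/dF-1)$. Put

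$$G=(1-\eta)F+\frac\eta m\sum_iF_i,\qquad s_h=\sigma_h\,\frac{dF}{dG}.$$

The measure $(1+n^{-1/2}s_h)\,dG=dG+n^{-1/2}\sum_ic_{h,i}\,d(F_i-F)$ belongs to $\mathscr C$ for large $n$. As $\eta\downarrow0$, $dG/dF\to1$ uniformly, so $s_h$ is within $\delta$ of $h\circ G$ for small $\eta$. Lemma 4.2 applies.

Conversely, assume the mixed cluster property. By density and linearity, it suffices to prove (5.3) for an orthonormal set $h_1,\dots,h_k$ in $H_1$. Given $\delta>0$, Proposition 3.1 provides $c$ and $\nu$ such that $\rho(\nu,\lambda)>k-\delta$ for $\lambda(t)=\min(\sum t_i^2,c)$. Take $G_n,\pi_{n,h}$ as in Proposition 4.1. Let $\mathscr P\subset\mathscr C$ be the convex hull of the supports of the $\pi_{n,h}$; it is a compact polytope.

Let $\Psi$ be the convex set of bounded Borel maps $\psi:R\to R^k$ satisfying

$$\int\psi_i\,dP=\int h_i(G_n)\,dP\qquad(P\in\mathscr P,\ i\le k).$$

For $\psi\in\Psi$ consider $T=n^{-1/2}\sum_j\psi(X_j)$. By Lemma 2.1(c) and (4.1a), its mean is $\kappa h+O(\varepsilon_n)$ on the support of $\pi_{n,h}$. So (4.2) gives, for large $n$,

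$$\inf_{\psi\in\Psi}\max_{P\in\mathscr P}V(P,\psi)\ge k-2\delta,\qquad V(P,\psi)=\sum_i\operatorname{Var}_P\psi_i .$$

The function $V$ is convex in $\psi$, and concave and continuous in $P$. By Fan's minimax theorem [11], some $P\in\mathscr P$ has $\inf_\psi V(P,\psi)\ge k-2\delta$. Mix $P$ with a small multiple of the average of the vertices. By concavity the new $P$ has $\inf_\psi V(P,\psi)\ge k-3\delta$, and every member of $\mathscr P$ has a bounded density with respect to it.

Let $\psi_i$ be the projection in $L^2(P)$ of $h_i\circ G_n$ on the span of these densities. Then $\psi\in\Psi$, and $\psi_i-\int\psi_i\,dP$ is the projection of $h_i\circ G_n$ on a subspace of $T(P)$. Moreover $\|h_i\circ G_n-h_i\circ P\|=O(n^{-1/2})$, and $h_i\circ P$ has norm $1$ in $L^2(P)$. Hence $\sum_i\operatorname{dist}^2(h_i\circ P,T(P))\le4\delta$ for large $n$. QED

## 6. Examples

Every assertion of this section, positive or negative, holds for each standard loss.

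### 6a. Histograms

Let $\mathscr C$ consist of the distributions whose density is constant on each interval $[j,j+1)$, $j$ an integer. Every direction of perturbation is constant on these intervals, so there is no radial cluster point. If $F$ is uniform on $[0,m]$, however, then $T(F)$ contains $h\circ F$ for every $h\in H$ that is constant on the intervals $[j/m,(j+1)/m)$. Letting $m\to\infty$ gives (5.3). The sample df is am $\mathscr C$.

### 6b. Known Mean, Known Median

Let $\mathscr C$ consist of the continuous distributions on $[-1,1]$ with mean $0$. Then $T(F)$ is the orthogonal complement of the functions $1$ and $x$, so every tangent space is deficient. Let $F$ mix the uniform laws on $[-\eta,\eta]$ and $[-1,1]$ with weights $1-\eta$ and $\eta$. For bounded $h\in H$,

$$\operatorname{dist}(h\circ F,T(F))=\frac{|\int x\,h(F)\,dF|}{(\int x^2\,dF)^{1/2}}\le(3\eta)^{1/2}\|h\| .$$

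Thus the sample df is am $\mathscr C$. In particular, the necessary condition of [17, Proposition 7.1] cannot be applied when its approximation hypothesis (7.2b) holds only pointwise in the parameter.

Now let $\mathscr C$ consist of the continuous df's with $F(0)=\frac12$. For $h(u)=\operatorname{sign}(u-\frac12)$, the function $h\circ F$ is orthogonal to $T(F)$ for every $F$. So the sample df is not asymptotically minimax in this family, nor in any subfamily.

### 6c. A Family Without Differentiable Paths

Let $\mathscr C$ consist of the uniform laws on finite unions of subintervals of $[0,1]$ of total length $\frac12$. The densities take only the values $0$ and $2$, so $1-\alpha(F,F')\ge\|F-F'\|$. For two members at Kolmogorov distance $cn^{-1/2}$, the product measures therefore have affinity at most $\exp(-cn^{1/2})$. Point masses cannot establish the mixed cluster property, wherever the center is placed.

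Nevertheless the sample df is am $\mathscr C$. Let $G$ be uniform on $[0,1]$, fix a large $n$, and let $G_h$ have density $1+n^{-1/2}h$. For even $m$, divide $[0,1]$ into $m$ equal cells and each cell into $m$ equal parts. Independently in each cell $j$, select at random

$$k_j=\lfloor m^2G_h(j/m)/2\rfloor-\lfloor m^2G_h((j-1)/m)/2\rfloor$$

of the parts. Let $\pi_h$ be the law of the uniform distribution on their union.

As $m\to\infty$, these df's tend uniformly to $G_h$. At samples falling in distinct cells $j_1,\dots,j_n$, the density of $M_h$ is $\prod_i(2k_{j_i}/m)$. Hence $M_h\to G_h^n$ in variation, and (4.1) follows.

### 6d. A Quadratic Constraint

For $0<s\le1$, let $\mathscr C_s$ consist of the distributions on $[0,1]$ whose density satisfies

$$|f(x)-f(y)|\le|x-y|^s,\qquad\int f^2=\gamma .$$

Here $\gamma=49/48$, the value for $f_0(x)=\frac34+\frac x2$.

**Proposition 6.1.** *The sample df is am $\mathscr C_s$ if and only if $s<\frac14$.*

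*Proof.* Suppose $s<\frac14$, and fix $S$. Let $G$ have density $g=1+(1-Kn^{-1/2})(f_0-1)$, and put $g_h=g\,(1+n^{-1/2}h\circ G)$. If the constant $K$ is large enough, then for all $h\in S$ and large $n$ the deficit $d_h=\gamma-\int g_h^2$ is positive and $O(n^{-1/2})$.

Choose $m=m_n$ with $m/n\to\infty$ and $m^sn^{-1/4}\to0$. On the $j$th of $m$ equal cells, choose a linear combination $b_j$ of $\sin(\pi imx)$, $i=1,2,3$, extended by zero, such that

$$\int b_j=\int b_jg_h=0,\qquad\int b_j^2=1/m .$$

Let $\pi_h$ be the law of the density $g_h+d_h^{1/2}\sum_j\sigma_jb_j$, where the $\sigma_j$ are independent fair signs. For large $n$ these densities are positive, have $\int f^2=\gamma$, and have Hölder constant at most $\frac12+o(1)$. So they belong to $\mathscr C_s$.

Their df's differ from that of $g_h$ by $O(1/m)$, which gives (4.1a). The second moment of the density of $M_h$ with respect to the product measure $g_h^n$ is

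$$E\Big(1+d_h\sum_j\sigma_j\sigma_j'\int b_j^2/g_h\Big)^n\le\exp\Big\{\tfrac12\sum_j\Big(nd_h\int b_j^2/g_h\Big)^2\Big\}=\exp O(n/m)\to1,$$

where $\sigma'$ is an independent copy of $\sigma$. So $M_h-g_h^n\to0$ in variation, which gives (4.1b).

Now suppose $s\ge\frac14$, and that priors $\mu_n$ satisfy (iv). All densities in $\mathscr C_s$ are at most $2$. Divide $[0,1]$ into $n$ equal cells, and let $\bar f$ be the cellwise average of $f$. Let $U$ be $n$ times the proportion of pairs of observations that share a cell. Uniformly on $\mathscr C_s$,

$$E_FU=\int\bar f^2=\gamma-O(n^{-2s}),\qquad\operatorname{Var}_FU\le\frac4n\int\bar f^2\,dF+\frac2{n-1}\int\bar f^2=O(1/n).$$

So $T_n=n^{1/2}(U-\gamma)$ is bounded in mean square.

Fix $h\in H_1$ and put $\beta_h(F)=\int f\,h(F)\,dF$. Since $L_hZ_n=n^{-1/2}\sum h(F(X_i))+O(n^{-1/2})$,

$$E_F(T_nL_hZ_n)=2\int\bar f\,h(F)\,dF+o(1)=2\beta_h(F)+o(1)$$

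uniformly. By the Arzelà–Ascoli theorem, $\mathscr C_s$ is compact in $\mathscr D$ and $\beta_h$ is continuous on it. Extend $\beta_h$ to a bounded continuous function on $\mathscr D$. Then $\beta_h(\hat F_n)$ is uniformly consistent for $\beta_h(F)$, and so

$$E\{T_n\,\beta_h(\hat F_n)\,L_hZ_n\}=2E\beta_h(F)^2+o(1).$$

By (iv) and the boundedness of fourth moments, $E(L_hZ_n\mid X)\to0$ in mean square. The left side therefore tends to $0$, and $E\beta_h(F)^2\to0$ for each $h$.

By compactness, some $F\in\mathscr C_s$ has $\beta_h(F)=0$ for all $h\in H_1$. Its density is constant $F$-almost everywhere. Being continuous, it is identically $1$. This contradicts $\int f^2=\gamma>1$. QED

## 7. Necessity

This section completes the proof of Theorem 5.1. The first step removes the dependence on the loss. A prior that is nearly least favorable for $Kn$ observations is examined after only $n$ of them. For large $K$, the remaining observations smooth the loss so much that only its quadratic part matters.

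**Proposition 7.1.** *Condition* (i) *implies* (iv).

*Proof.* Let $\pi_N$ be priors whose Bayes risks for $N$ observations tend to $El(W)$. Fix $h,v\in H_1$ and an integer $K\ge2$, and put $N=Kn$, $r=K^{-1/2}$. Draw $F$ from $\pi_N$ and take $N$ observations. Let $X$ denote the first $n$ of them, and let $I_n$ be the indicator of $\{E(L_hZ_n\mid X)<0\}$. For large $n$,

$$y=\hat F_N+I_n\,r^2N^{-1/2}\,\tau v\circ\hat F_N \tag{7.1}$$

is a continuous df. If $Z'$ is the normalized error of the sample df of the last $N-n$ observations, then

$$e_N(y,F)=rZ_n+(1-r^2)^{1/2}Z'+I_nr^2\tau v+o_P(1).$$

Every subsequence has a further subsequence along which $(Z_n,I_n,Z')$ converges in law, say to $(W,I,W')$. Here $W'$ is independent of $(W,I)$, because the variables $F(X_i)$, $i>n$, are independent of $(F,X)$.

By (2.2b) and the Cameron–Martin formula, $l$ is almost surely continuous at the limit of $e_N(y,F)$. The losses are uniformly integrable. Hence the average risk of (7.1) tends to $E\Lambda_r(W+Ir\tau v)$ along the subsequence. By the choice of $\pi_N$, this limit is at least $El(W)=E\Lambda_r(W)$. Proposition 3.2 now gives

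$$0\le E\,I\{\Lambda_r(W+r\tau v)-\Lambda_r(W)\}\le r^3E(I\,L_{Av}W)+c(v)r^4 .$$

Along the same subsequence, therefore,

$$E\{E(L_hZ_n\mid X)\}^-=-E(I_nL_hZ_n)\to-E(I\,L_hW)\le|h-Av|+c(v)r .$$

Since $EL_hZ_n\to0$, it follows that under the priors $\pi_{Kn}$,

$$\limsup_nE|E(L_hZ_n\mid X)|\le2|h-Av|+2c(v)K^{-1/2}. \tag{7.2}$$

The operator $A$ is self-adjoint and one-to-one, so $AH_1$ is dense in $H$. The left side of (7.2) thus tends to $0$ as $K\to\infty$, for each $h$. A diagonal choice of $K_n$ gives priors $\mu_n=\pi_{K_nn}$ satisfying (iv) for a countable dense set of $h$. The bound $\limsup E|L_hZ_n|\le|h|$ extends this to all of $H_1$. QED

*Remark.* Suppose $\mathscr C$ is dominated, and assume only that the $\inf_b\sup_F$ over kernels tends to $El(W)$. In the proof, $v$ may be confined to a dense sequence $(v_j)$. For each $N$, consider the randomized rules that select among the finitely many estimates

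$$\hat F_N\quad\text{and}\quad\hat F_N+K^{-1}N^{-1/2}\tau v_j\circ\hat F_N\qquad(j,K\le N,\ \|v_j\|\le N^{1/2}).$$

These rules form a weak-star compact convex set on which each risk is affine and continuous. By [11], there are priors $\pi_N$ against which all of them have average risk at least $El(W)-o(1)$. The proof uses nothing more about $\pi_N$.

For the next two steps, take two samples $X,X'$ of size $n$ from the same $F$. Denote their sample df's by $\hat F_n,\hat F_n'$ and their errors by $Z_n,Z_n'$. Let $Z_{2n}$ be the error for the pooled sample, and put $D_n=-e_n(\hat F_n',\hat F_n)$. This last quantity is a statistic: it does not involve $F$. By (2.4),

$$Z_{2n}=2^{-1/2}(Z_n+Z_n')+o_P(1),\qquad D_n=Z_n-Z_n'+o_P(1). \tag{7.3}$$

**Proposition 7.2.** *If the priors $\mu_n$ satisfy* (iv), *then the priors $\mu_{2n}$, used with $n$ observations, satisfy* (v).

*Proof.* Draw $F$ from $\mu_{2n}$. Fix a bounded continuous $f$, and let $I_n$ be the indicator of $\{E(f(Z_n)\mid X)>Ef(W)\}$. As before, pass to a subsequence along which $(Z_n,I_n,Z_n')\to(W,I,W')$ in law, with $W'$ independent of $(W,I)$.

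Let $h\in H_1$ with $|h|=1$, and let $t$ be real. The variable $I_n\exp(itL_hD_n)$ is a bounded function of the $2n$ observations. So (iv) gives

$$E\{L_hZ_{2n}\cdot I_n\exp(itL_hD_n)\}\to0 .$$

Write $\zeta=L_hW$ and $\zeta'=L_hW'$. By (7.3) and uniform integrability,

$$E\{(\zeta+\zeta')\,I\,e^{it(\zeta-\zeta')}\}=0 .$$

Put $\phi(t)=E(Ie^{it\zeta})$. Since $\zeta'$ is standard normal and independent of $(\zeta,I)$, the last equation reads $\phi'(t)=-t\phi(t)$. Thus $\phi(t)=e^{-t^2/2}EI$.

The functionals $L_h$ form a linear space that generates the Borel sets of $B$. It follows that $I$ is independent of $W$. Consequently

$$E\{E(f(Z_n)\mid X)-Ef(W)\}^+=E\,I_n\{f(Z_n)-Ef(W)\}\to0 .$$

Every subsequence has a further subsequence with this property, so the whole sequence has it. Apply the same argument to $-f$. QED

It remains to construct the center and the priors in (4.1). The center will be the sample df of a preliminary sample. The priors will be pieces of the corresponding posterior.

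**Proposition 7.3.** *Condition* (v) *implies* (iii).

*Proof.* Let $\mu_n$ satisfy (v). By uniform integrability these priors also satisfy (iv). Draw $F$ from $\mu_{2n}$. By (v) and Proposition 7.2, for every bounded continuous $f$,

$$E(f(Z_{2n})\mid X,X')\to Ef(W),\qquad E(f(Z_n)\mid X)\to Ef(W) \tag{7.4}$$

in probability.

We need two consequences. First, let $f$ be bounded and Lipschitz, and put $\tilde f(d)=Ef(2^{-1/2}W+d/2)$. Then

$$E(f(Z_n)\mid X,X')=\tilde f(D_n)+o_P(1). \tag{7.5}$$

Indeed, $Z_n=2^{-1/2}Z_{2n}+D_n/2+o_P(1)$ by (7.3). For each fixed $d$, (7.4) gives $E(f(2^{-1/2}Z_{2n}+d/2)\mid X,X')\to\tilde f(d)$. Both sides are Lipschitz in $d$, uniformly in $n$. For every $\delta>0$, the statistic $D_n$ eventually lies within $\delta$ of a fixed finite set with probability at least $1-\delta$. This proves (7.5).

Second, if $q$ is bounded and uniformly continuous, then

$$E(q(D_n)\mid X)\to Eq(W-W')\quad\text{in probability.} \tag{7.6}$$

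To see this, put $\bar q(z)=Eq(z-W')$. The variables $F(X_i')$ are independent of $(F,X)$, and the functions $q(z-\cdot)$ are uniformly bounded and equicontinuous. Hence $E(q(D_n)\mid F,X)=\bar q(Z_n)+o_P(1)$. Now apply (7.4) to $\bar q$.

Fix $S$ and $\varepsilon$. Let $\chi(x)$ be the multiple of $(\varepsilon/3-\|x\|)^+$ for which $E\chi(W)=1$. For $h\in S$, define the bounded Lipschitz function

$$f_h(x)=\chi(x+\tau h)\exp\{-L_hx-\tfrac12|h|^2\}.$$

Let $V$ have density $\chi$ with respect to the law of $W$, and be independent of $W'$. By the Cameron–Martin formula, $f_h$ is the density of $V-\tau h$ with respect to the law of $W$. In particular $Ef_h(W)=1$.

Since $W+W'$ and $W-W'$ are independent, $\tilde f_h(W-W')=E(f_h(W)\mid W-W')$. So $\tilde f_h$ is the density of $V-\tau h-W'$ with respect to the law of $W-W'$. Convolution with the law of $V$ cannot decrease an affinity. Therefore

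$$E(\tilde f_0\tilde f_h)^{1/2}(W-W')=\alpha\big(\mathscr L(V-W'),\mathscr L(V-\tau h-W')\big)\ge\exp(-|h|^2/8). \tag{7.7}$$

Given the first sample $X$, set $G=\hat F_n$ and

$$\pi_h(F)=\frac{f_h(e_n(G,F))\,\mu_{2n}(F\mid X)}{E(f_h(Z_n)\mid X)} .$$

The denominators tend to $1$ in probability by (7.4). So with probability tending to one, these are well defined priors on $\mathscr C$. On the support of $\pi_h$ we have $\|e_n(G,F)+\tau h\|\le\varepsilon/3$. Lemma 2.1(b), with $y=F$, gives (4.1a) for large $n$.

With respect to the conditional law of $X'$ given $X$, the mixture $M_h$ has density $E(f_h(Z_n)\mid X,X')/E(f_h(Z_n)\mid X)$. Hence

$$\alpha(M_0,M_h)=\frac{E\big[\{E(f_0(Z_n)\mid X,X')\,E(f_h(Z_n)\mid X,X')\}^{1/2}\,\big|\,X\big]}{\{E(f_0(Z_n)\mid X)\,E(f_h(Z_n)\mid X)\}^{1/2}} .$$

By (7.4), (7.5), and (7.6) with $q=(\tilde f_0\tilde f_h)^{1/2}$, this converges in probability to the left side of (7.7). So for every large $n$ there is a value of $X$ at which (4.1) holds for all $h\in S$. QED

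The proof of Theorem 5.1 is complete.

## 8. Appendix

(a) *Proof of Lemma 2.1.*

In part (a), the left side is at most the right side, as is seen by taking $t=F^{-1}(u)$. For the converse, let $u=F(t)$. If $0<u'<u<u''<1$, then

$$y(F^{-1}(u'))\le y(t)\le y(F^{-1}(u'')).$$

Let $u',u''\to u$, avoiding a null set, and use the continuity of $b$. When $u$ is $0$ or $1$, the missing inequality follows from $0\le y\le1$ and $b(0)=b(1)=0$.

Under the hypotheses of (b), part (a) shows that $n^{1/2}(y-G)$ is uniformly within $2\delta$ of $(b-b')\circ F$. It also shows that $\|F-G\|\le n^{-1/2}(\|b'\|+\delta)$. Replace $(b-b')\circ F$ by $(b-b')\circ G$ and apply (a) again.

For (c), note that $t<F^{-1}(u)$ if and only if $F(t)<u$. Fubini's theorem gives

$$\int_0^1h'(u)\,y(F^{-1}(u))\,du=h(1)-\int h(F)\,dy,$$

while $\int_0^1uh'(u)\,du=h(1)$. Subtract. QED

(b) *Proof of Proposition 3.2.*

By (2.2b), $l(W)$ is square integrable. Let $l(W)=\sum_jJ_j(W)$ be its orthogonal Wiener chaos expansion. The odd terms vanish because $l$ is even. The second term has the form

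$$J_2(W)=\tfrac12\sum_ia_i\{(L_{w_i}W)^2-1\},$$

with $(w_i)$ an orthonormal basis of $H$ and $\sum a_i^2<\infty$. Define $A$ by $Aw_i=a_iw_i$. Then

$$\langle Av,v\rangle=E\big[l(W)\{(L_vW)^2-|v|^2\}\big], \tag{8.1}$$

and almost surely

$$J_2(W+r\tau v)-J_2(W)=rL_{Av}W+\tfrac12r^2\langle Av,v\rangle .$$

Mehler's formula states that $\Lambda_r(W)=\sum_jr^jJ_j(W)$. Hence $\Lambda_r=J_0+r^2J_2+Q_r$, where $\{EQ_r(W)^2\}^{1/2}\le r^4\sigma$ and $\sigma^2=El(W)^2$. By (3.1) and Schwarz's inequality,

$$E|Q_r(W+r\tau v)|\le r^4\sigma\exp(|v|^2/2).$$

This proves (3.2), with $c(v)=\frac12|\langle Av,v\rangle|+\sigma\{1+\exp(|v|^2/2)\}$.

It remains to show that $A$ is one-to-one. Let $|v|=1$, and write $W=\zeta\,\tau v+W_0$. Here $\zeta=L_vW$ is standard normal, and $W_0$ is centered Gaussian and independent of $\zeta$. By Anderson's lemma, $m(t)=El(t\,\tau v+W_0)$ is even and nondecreasing in $|t|$.

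By (2.2c) and Fatou's lemma, $m(t)\to l^*$ as $|t|\to\infty$, whereas $Em(\zeta)=El(W)<l^*$. So $m(\zeta)$ is not almost surely constant. With $\zeta'$ an independent copy of $\zeta$, (8.1) gives

$$\langle Av,v\rangle=\tfrac12E\{(m(\zeta)-m(\zeta'))(\zeta^2-\zeta'^2)\}>0 .$$

QED
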